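# A Uniqueness Theorem for Relative Entropy as a Model-Free Measure of Complexity in Intermittent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang, Winter and Burnley (2024) locate changes of complexity among intermittent time series through relative entropy (RlEn), the mutual information between an observation and its $m$ predecessors. They prefer it to four competitors because of its invariance properties. We turn this comparison into a uniqueness theorem. Consider a functional of the law of a stationary series that is unchanged by three operations: one-to-one recoding of the values, adding an independent white-noise channel, and a delay between two channels whose simultaneous values are independent before and after the delay. We prove that changes of each prescribed size in such a functional can be detected consistently, over all ergodic processes or merely over all Bernoulli shifts, if and only if it is a function of RlEn at infinite lag, continuous except possibly at zero. A tuning-free rank statistic estimates this quantity almost surely for every stationary ergodic series. Infinitely many lags are necessary: over the same classes, a detectable functional of finitely many lags with the first two invariances is constant. We also determine which sets of lags give a consistently estimable RlEn over these classes. The even lags do and the odd lags do not. Consistency refers throughout to growing segment length.

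***Keywords:*** Intermittent time series; Change-point detection; Relative entropy; Finite observability; Lag order; Bernoulli shift.

## 1 Introduction

Many experiments in physiology and sports science produce a succession of separate recordings, such as the torque traces of repeated muscle contractions. The scientist wants to know at which recording the complexity of the signal changed. Li et al. (2024) map each recording to a number and search these numbers for change-points. They ask that the map be *transformation invariant* and *background noise-free*. Among the mean, variance, entropy, conditional entropy and relative entropy (RlEn), they find that only RlEn has both properties.

Their study leaves three questions. Is RlEn merely the best of five candidates, or is it forced? Can it be estimated under general dependence, given that their limit theorem, like that of Hong and White (2005), concerns an independence hypothesis? Can their upper bound on the lag order be removed?

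We answer these questions in a model-free setting, where a procedure must be consistent for all ergodic processes, or at least for all Bernoulli shifts. Section 2 formalizes the requirements as invariance under recoding, background noise and delay. Table 1 lists some candidates, and Section 4 justifies its entries.

**Table 1.** Candidate measures of complexity and their properties.

| | Largest atom | Finite-lag RlEn | Even-lag RlEn | Reverse RlEn | Infinite-lag RlEn |
|---|---|---|---|---|---|
| Recoding invariant | ✓ | ✓ | ✓ | ✓ | ✓ |
| Background noise-free | ✗ | ✓ | ✓ | ✓ | ✓ |
| Delay invariant | ✓ | ✗ | ✗ | ✓ | ✓ |
| Changes detectable | ✓ | ✗ | ✓ | ✗ | ✓ |

Our main result, Theorem 3.2, says that every measure with all four properties is a function of infinite-lag RlEn. The tests may be arbitrary, so the reduction of each recording to one number is part of the conclusion. Three lines of earlier work are closest.

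*1. Uniqueness of entropy.* Ornstein and Weiss (2007) proved that every consistently estimable isomorphism invariant of finite-valued aperiodic ergodic processes is a continuous function of the entropy rate. Gutman and Hochman (2008) sharpened this result. It is the model for ours, and we borrow its idea of a process that imitates different sources on different time scales. It does not cover the present problem, because all Gaussian autoregressions are isomorphic to one another; see Hamdan et al. (2008). Our three operations generate a different equivalence, and the invariant that survives is also different.

*2. Universal estimation.* B. Ryabko (2009) and Dębowski (2023) estimate the differential entropy rate of an ergodic process relative to a known reference measure. For RlEn the reference measure is the unknown marginal law, whose density cannot be estimated consistently from general ergodic data (Adams and Nobel, 1998). We adapt their use of Barron's (1985) theorem, and eliminate the marginal law by conditioning on the order statistics.

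*3. Change-points under ergodicity.* Khaleghi and Ryabko (2012) locate changes in the whole law of an ergodic process. D. Ryabko (2010) showed that equality of two such laws cannot be tested consistently, even for Bernoulli shifts. Here the law may differ from one recording to the next, and only its complexity is of interest.

Section 2 gives the setting, the results on lags and the algorithm. Section 3 states the consistency and uniqueness theorems. Section 4 gives examples, and Section 5 discusses limitations. The main proofs are in the Appendices.

## 2 Methodology

A *process* $X=(X_t)_{t\in\mathbb Z}$ is strictly stationary and takes values in a standard Borel space, such as $\mathbb R$ or $\mathbb R^p$. We identify it with its law $P$. Write $P_n$ for the law of $X_{1:n}=(X_1,\dots,X_n)$, and $\mu=P_1$. The symbols $H$, $I$, $D$ and $\|\cdot\|$ denote entropy, mutual information, Kullback–Leibler divergence and total variation distance. For their standard properties see Cover and Thomas (2006) and Gray (2011).

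For a non-empty set of lags $S\subseteq\mathbb N=\{1,2,\dots\}$, define
$$\mathfrak E_S(X)=I(X_0;X_{-S})\in[0,\infty],\qquad X_{-S}=(X_{-s})_{s\in S}.$$
The RlEn of Li et al. is $\mathfrak E_m=\mathfrak E_{\{1,\dots,m\}}$. It increases with $m$ to the *infinite-lag RlEn* $\mathfrak E=\mathfrak E_{\mathbb N}$, also known as the multi-information rate (Erb and Ay, 2004). The chain rule gives $D(P_n\|\mu^n)=\mathfrak E_1+\dots+\mathfrak E_{n-1}$, so
$$\mathfrak E=\lim_n n^{-1}D(P_n\|\mu^n)=\sup_n n^{-1}D(P_n\|\mu^n).\tag{1}$$
We give $[0,\infty]$ the metric $|e^{-x}-e^{-y}|$.

*White noise* means an i.i.d. sequence, or equivalently $\mathfrak E=0$. A *Bernoulli shift* is a process $X_t=g((W_{t+s})_{s\in\mathbb Z})$ with $W$ white noise and $g$ measurable. We fix a class $\mathcal C$ as follows.

**Assumption 2.1.** $\mathcal C$ is a non-empty class of ergodic processes. If $X\in\mathcal C$ and $W$ is independent white noise, then $\mathcal C$ contains every process $Y_t=g((X_{t+s},W_{t+s})_{s\in\mathbb Z})$ with $g$ measurable.

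The Bernoulli shifts form the smallest such class, and the ergodic processes form the largest. A *complexity measure* is a map $\Phi$ from $\mathcal C$ to a metric space $(\mathbb M,d)$. We consider three properties.

- **(P1) Recoding.** $\Phi((h(X_t))_t)=\Phi(X)$ for every one-to-one Borel map $h$ between standard Borel spaces.
- **(P2) Background noise.** $\Phi((X_t,W_t)_t)=\Phi(X)$ for every white noise $W$ independent of $X$.
- **(P3) Delay.** If $X_t=(X'_t,X''_t)$, $s\in\mathbb Z$, and $X'_0$ is independent of $X''_0$ and also independent of $X''_s$, then $\Phi((X'_t,X''_{t+s})_t)=\Phi(X)$.

Li et al. ask for invariance under sufficient statistics of the recording. Properties (P1) and (P3) ask for it under two elementary kinds of invertible transformation, a change of scale of measurement and a clock offset between channels. Li et al. show that RlEn does not depend on the innovation variance of a linear autoregression, which already follows from (P1). Property (P2) is our model-free version of their noise requirement.

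We call $\Phi$ *detectable* if for every $\delta>0$ there are Borel tests $\varphi_N:\mathbb R^N\times\mathbb R^N\to[0,1]$ such that, for all independent real-valued $X,Y\in\mathcal C$,
$$\mathbb E\,\varphi_N(X_{1:N},Y_{1:N})\longrightarrow\begin{cases}0&\text{if }\Phi(X)=\Phi(Y),\\ 1&\text{if }d(\Phi(X),\Phi(Y))\ge\delta.\end{cases}\tag{2}$$
No rate or uniformity is required. Under (P1), other alphabets are handled by a Borel embedding in $\mathbb R$, which we leave implicit. If $\mathbb M$ is separable, a measure with a consistent estimator is detectable: reject when the two estimates are more than $\delta/2$ apart.

### 2.1 Lag Order Selection

A bounded lag order is incompatible with model-free detection, whatever measure is used.

**Theorem 2.1.** *Let $\mathcal C$ satisfy Assumption 2.1 and let $\Phi$ satisfy (P1) and (P2). Suppose that, for some $m\ge1$, $\Phi(X)$ depends only on the law of $(X_0,\dots,X_m)$. If $\Phi$ is detectable, then it is constant.*

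For RlEn itself we can say exactly which lags may be used.

**Theorem 2.2.** *Let $\mathcal C$ satisfy Assumption 2.1 and let $\emptyset\ne S\subseteq\mathbb N$. The following are equivalent.*

1. *$\mathfrak E_S$ is detectable on $\mathcal C$.*
2. *Some estimator converges in probability to $\mathfrak E_S(X)$ for every real-valued ergodic $X$.*
3. *For every finite $F\subseteq S$ there is $t\in S$ with $t+F\subseteq S$.*

Condition 3 holds for $\mathbb N$, for $\{m,m+1,\dots\}$ and for the even numbers. It fails for every finite set and for the odd numbers. Appendix A proves both theorems.

We therefore let the lag order grow, and select it jointly with the resolution by a penalty of BIC type. Given $x_1,\dots,x_N\in\mathbb R$ with $N\ge4$, put
$$r_t=\#\{s:x_s\le x_t\},\qquad a_t=\lceil kr_t/N\rceil\in\{1,\dots,k\},$$
and extend $(a_t)$ with period $N$. Let $\hat{\mathfrak E}(m,k)$ be the mutual information between $a_{t:t+m-1}$ and $a_{t+m}$ when $t$ is uniform on $\{1,\dots,N\}$. Define
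$$\Gamma_N=\max_{m,k}\Big\{\hat{\mathfrak E}(m,k)-\frac{3k^{m+1}\log(N+1)}{N}\Big\},\qquad \hat{\mathfrak E}_N=\max(\Gamma_N,0),\tag{3}$$
where $m\ge1$, $k\in\{2,4,8,\dots\}$ and $k^{m+1}\le N$.

### 2.2 Change-points Detection

Suppose that we observe $J$ series $X^1,\dots,X^J$, each of length $N$. A change-point is an index $j$ with $\mathfrak E(X^j)\ne\mathfrak E(X^{j+1})$. Since $\mathfrak E$ may be infinite, we fit a piecewise constant sequence to the bounded scores $\exp(-\hat{\mathfrak E}_N)$. With one change-point, this is the usual CUSUM estimator.

### 2.3 Algorithms

**Algorithm 1.** The input is the $J$ series and the number of change-points.

1. Rank each series and compute $\hat{\mathfrak E}_N(X^j)$ from (3).
2. Set $y_j=\exp(-\hat{\mathfrak E}_N(X^j))$.
3. Return the breaks of the least-squares piecewise constant fit to $y_1,\dots,y_J$ with the given number of breaks.

There are $O(\log^2N)$ pairs $(m,k)$ in (3), so step 1 takes $O(N\log^2N)$ arithmetic operations per series.

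## 3 Theory

Consistency of (3) needs no density, smoothness, mixing or Markov condition.

**Theorem 3.1.** *For every real-valued ergodic process, $\hat{\mathfrak E}_N\to\mathfrak E$ almost surely in $[0,\infty]$. For white noise, $\mathbb P(\hat{\mathfrak E}_N>0)\le N^{-2}$.*

The proof is in Appendix B. We can now state the main result.

**Theorem 3.2.** *Let $\mathcal C$ satisfy Assumption 2.1. For a map $\Phi:\mathcal C\to\mathbb M$, the following are equivalent.*

1. *$\Phi$ satisfies (P1)–(P3) and is detectable.*
2. *$\Phi=\psi\circ\mathfrak E$ for a map $\psi:[0,\infty]\to\mathbb M$ that is continuous on $(0,\infty]$.*

*In that case $\psi(\hat{\mathfrak E}_N)\to\Phi(X)$ almost surely for every real-valued $X\in\mathcal C$.*

In particular, $\mathfrak E$ is the only detectable $[0,\infty]$-valued measure with (P1)–(P3) that takes the usual value $-\frac12\log(1-\phi^2)$ on the Gaussian AR(1) process with coefficient $\phi$.

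Appendices C and D give the proof. We show that the three operations can make any process with $\mathfrak E=c$ imitate, over a prescribed window, any suitably normalized process with $\mathfrak E\le c$. A Baire category argument then gives one Bernoulli shift that a given test confuses with each of two processes of level $c$.

The category method is familiar from Ornstein theory (Rudolph, 1990). Sagawa et al. (2021) showed that a divergence rate governs the conversion of ergodic states relative to a fixed Gibbs state. The additional difficulty here is that the reference law depends on the process, and that every use of (P3) requires exact independence. We meet this requirement by computing on masked data, an idea from cryptographic circuits (Ishai et al., 2003), together with a register identity of the kind used by Ben-Or and Cleve (1992).

**Corollary 3.3.**

*(a) Fix $J$ real-valued ergodic series, with arbitrary dependence among them. Given the correct number of change-points, Algorithm 1 almost surely returns exactly the change-points for all large $N$.*

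*(b) Let $\Phi$ satisfy (P1)–(P3) on a class obeying Assumption 2.1. If one sequence of tests satisfies (2) for all $\delta>0$, then $\Phi$ is constant on the processes that are not white noise.*

*Proof.* (a) By Theorem 3.1, the residual sum of squares of the true segmentation tends to zero. Any other segmentation with as many breaks has a piece containing a change, so its residual sum of squares has a positive limit.

(b) Here $\Phi$ is detectable for the discrete metric on $\mathbb M$. A continuous map from the connected set $(0,\infty]$ to a discrete space is constant. ∎

## 4 Examples

### 4.1 Case 1: Autoregressive intermittent time series

For a Markov process of order $m_0$ we have $\mathfrak E=\mathfrak E_{m_0}$. This covers stationary ergodic nonlinear autoregressions whose innovations are independent of the past. In these models (3) consistently estimates the target of Li et al., with no bound on $m_0$. For a Gaussian process with variance $\gamma_0$ and one-step prediction variance $\sigma^2$, the limit is $\frac12\log(\gamma_0/\sigma^2)$.

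### 4.2 Case 2: The other columns of Table 1

*Largest atom.* The measure $\max_x\mu\{x\}$ satisfies (P1) and (P3). The Glivenko–Cantelli theorem for ergodic sequences makes it estimable. It is not constant on white noises, so (P2) cannot be dropped from Theorem 3.2.

*Other lag sets.* Every $\mathfrak E_S$ satisfies (P1) and (P2). Let $W$ be a sequence of independent fair bits. The processes $(W_t,W_{t-s})$, $s\ge1$, are related by the delays in (P3), and have $\mathfrak E_S=\mathbf 1\{s\in S\}\log2$. Hence (P3) fails unless $S=\mathbb N$. Even-lag RlEn is detectable by Theorem 2.2, so (P3) cannot be dropped.

*Reverse RlEn.* The rate $\limsup_n n^{-1}D(\mu^n\|P_n)$ satisfies (P1)–(P3), by the proof of Lemma C.1. It is finite for every Gaussian AR(1) process. It is infinite for $X_t=W_t(1-W_{t+1})$, which never shows two consecutive ones and has $0<\mathfrak E<\infty$. It is therefore not a function of $\mathfrak E$, and Theorem 3.2 shows that it is not detectable.

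## 5 Discussion

Under (P1)–(P3), model-free detection leaves one measure of complexity up to relabelling. It is the RlEn of Li et al. with the lag order sent to infinity, and it can be estimated from ranks.

The results have three limitations. They give no rate of convergence. Property (P2) concerns a separate noise channel, and $\mathfrak E$ is not invariant under measurement noise added to the signal. Finally, the negative results use Bernoulli shifts whose dependence may decay arbitrarily slowly, so they do not conflict with finite-lag methods under mixing-rate or smoothness conditions. We leave open which further measures become detectable when only strongly mixing processes are allowed.

## Appendix A: Lag order selection and proofs

Let $\Phi$ satisfy (P1) and (P2). All white noises have the same value $\Phi_0$, since $\Phi(W)=\Phi(W,W')=\Phi(W',W)=\Phi(W')$ for independent white noises $W,W'$.

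Suppose that $\Phi$ is detectable. Given $\delta>0$ and $P\in\mathcal C$, the *$\delta$-test against $P$* is $f_N(y)=\mathbb E_P\,\varphi_N(X_{1:N},y)$. For $R\in\mathcal C$ it satisfies
$$\mathbb E_Rf_N\to0\ \text{ if }\Phi(R)=\Phi(P),\qquad \mathbb E_Rf_N\to1\ \text{ if }d(\Phi(R),\Phi(P))\ge\delta.\tag{4}$$
By dominated convergence, each limit also holds under any mixture of laws that satisfy the corresponding condition.

**Lemma A.1.** *Let $\Phi$ satisfy (P1) and (P2) and depend only on the law of $(X_t)_{t\in T}$, for some $T\subseteq\mathbb Z$. Fix a white-noise law $\Lambda$ and $\delta,\theta>0$. Suppose that for every $n$ and $\varepsilon>0$ there is a stationary law $G$ such that*

1. *$G$ and $\Lambda$ agree on the coordinates in $T$;*
2. *$\|G_n-\Lambda_n\|\le\varepsilon$;*
3. *$G\ge\theta\bar P$, where $\bar P$ is a mixture of laws $P^\omega\in\mathcal C$ with $d(\Phi(P^\omega),\Phi_0)\ge\delta$.*

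*Then $\Phi$ is not detectable.*

*Proof.* Given such a $G$ and $\alpha>0$, mark each time independently with probability $\alpha$. Attach to each time $s$ an independent path $\gamma^s$ with law $G$. At time $t$ output $\gamma^s_{t-s}$, where $s\le t$ is the latest mark. This defines a Bernoulli shift $G^{[\alpha]}$. Given the marks, its stretches are independent and each is distributed as under $G$. Hence $G^{[\alpha]}$ agrees with $\Lambda$ on $T$, and $\|G^{[\alpha]}_N-G_N\|\le N\alpha$.

Suppose that $\Phi$ is detectable. Let $f_N$ be the $\delta$-test against white noise, applied to processes with countably many channels. Put $\varepsilon_i=2^{-i}\theta/8$ and $N_0=1$. We construct Bernoulli shifts $R^i$ that agree with $\Lambda$ on $T$, together with lengths $N_i$.

At stage $i$, take $G^i$ from the hypothesis with $n=N_{i-1}$ and $\varepsilon=\varepsilon_i$. For each of its components $P^\omega$, the product
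$$R^1\otimes\dots\otimes R^{i-1}\otimes P^\omega\otimes\Lambda\otimes\Lambda\otimes\cdots$$
lies in $\mathcal C$. Replacing $R^1,\dots,R^{i-1}$ by $\Lambda$ does not change its law on $T$, so its value is $\Phi(P^\omega)$. By (4) and condition 3, there is $N_i>N_{i-1}$ such that $f_{N_i}$ has mean at least $\theta/2$ when $G^i$ stands in place of $P^\omega$. Let $R^i=(G^i)^{[\alpha]}$ with $\alpha=\varepsilon_i/N_i$.

The product $R=\bigotimes_iR^i$ is a Bernoulli shift and agrees with white noise on $T$. Thus $\Phi(R)=\Phi_0$. For $l>i$ we have $\|R^l_{N_i}-\Lambda_{N_i}\|\le2\varepsilon_l$. Therefore
$$\mathbb E_Rf_{N_i}\ge\theta/2-2\sum_{l\ge1}\varepsilon_l=\theta/4$$
for all $i$, which contradicts (4). ∎

**Proof of Theorem 2.1.** Addition of bits and bit strings is modulo 2. Let $Y\in\mathcal C$ take values in $A=\{0,1\}^k$, and let $U$ be independent white noise, uniform on $[0,1)$. For an integer $\kappa$ and a table $\omega:\{0,\dots,\kappa-1\}\to A$, define
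$$Y^\omega_t=\big(Y_t+\omega(\lfloor\kappa U_t\rfloor),\,U_t\big).$$
Then $\Phi(Y^\omega)=\Phi(Y)$ by (P1) and (P2). Let $\Lambda$ be uniform white noise on $A\times[0,1)$, and draw $\omega$ uniformly. Given $Y$ and $U$, the first components at times $1,\dots,n$ are jointly uniform whenever the cells $\lfloor\kappa U_t\rfloor$ are distinct. Hence
$$\|\mathrm{Law}(Y^\omega_{1:n}\mid Y)-\Lambda_n\|\le n^2/\kappa.\tag{5}$$

*Step 1: $\Phi(Y)=\Phi_0$.* Let $\bar P$ be the law of $Y^\omega$ with $\omega$ random, and put $\theta=1/(2|A|^{m+1})$. Since $\bar P_{m+1}\le|A|^{m+1}\Lambda_{m+1}$, the probability measure
$$\nu=(\Lambda_{m+1}-\theta\bar P_{m+1})/(1-\theta)$$
has a density with values in $[1/2,2]$. Its first and last $m$-dimensional marginals coincide. It is therefore the $(m+1)$-dimensional law of a stationary Markov chain $G'$ of order $m$. For $n>m$, the density of $G'_n$ is
$$\prod_{t=1}^{n-m}\nu(x_{t:t+m})\Big/\prod_{t=2}^{n-m}\nu(x_{t:t+m-1}),$$
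where $\nu(\cdot)$ denotes the appropriate marginal density. By (5), every factor tends to 1 in $\Lambda$-probability as $\kappa\to\infty$. Scheffé's lemma gives $\|G'_n-\Lambda_n\|\to0$.

For large $\kappa$, the law $G=\theta\bar P+(1-\theta)G'$ thus satisfies conditions 1 and 2 of Lemma A.1 with $T=\{0,\dots,m\}$. If $\Phi(Y)\ne\Phi_0$, it satisfies condition 3 as well, and $\Phi$ is not detectable.

*Step 2: general alphabets.* By (P1), we may write any $X\in\mathcal C$ as a sequence of binary channels $Y^1,Y^2,\dots$. Suppose that $\delta=d(\Phi(X),\Phi_0)>0$, and let $f_N$ be the $\delta$-test against white noise.

Transform channel $i$ as above, with its own independent noise and its own random table of size $\kappa_i$. Let $X^{(\infty)}$ consist of all the transformed channels. Let $X^{(i)}$ consist of the first $i$ of them, followed by independent copies of $\Lambda$. For fixed tables, $\Phi(X^{(\infty)})=\Phi(X)$, and Step 1 gives $\Phi(X^{(i)})=\Phi_0$.

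Start with $\kappa_1=1$. Given $\kappa_1,\dots,\kappa_i$, use (4) to choose $N_i>N_{i-1}$ with $\mathbb Ef_{N_i}(X^{(i)}_{1:N_i})\le2^{-i}$, where the mean includes the tables. Then put $\kappa_{i+1}=2^{i+1}N_i^2$. Given $X$, the transformed channels are independent, so (5) yields
$$\mathbb Ef_{N_i}(X^{(\infty)}_{1:N_i})\le2^{-i}+\sum_{l>i}2^{-l}\to0.$$
By (4) this mean tends to 1, a contradiction. ∎

**Proof of Theorem 2.2.** We have already noted that 2 implies 1.

*1 implies 3.* Suppose that 3 fails for a finite set $F$, which is necessarily non-empty. Put $r=\max F$, $F_0=F\cup\{0\}$ and $T=\{0\}\cup(-S)$. No set $t-F_0$, $t\in\mathbb Z$, is contained in $-S$.

Take independent white noises $M,W,U$, where $M_t,W_t$ are fair bits and $U_t$ is uniform on $[0,1)$. Call $t$ *active* if $M_t=1$ and $M_{t-1}=\dots=M_{t-r}=0$. The groups $t-F_0$, for active $t$, are disjoint. For a table $\omega$ of $\kappa$ bits, let $P^\omega$ be the law of $X_t=(M_t,U_t,b_t)$, where
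$$b_t=\begin{cases}\omega(\lfloor\kappa U_t\rfloor)+\sum_{s\in F}W_{t-s}&\text{if $t$ is active},\\ W_t&\text{otherwise}.\end{cases}$$
This is a Bernoulli shift with uniform marginal. Put $p=2^{-r-1}$. The event
$$b_0+\omega(\lfloor\kappa U_0\rfloor)=\sum_{s\in F}b_{-s}$$
has probability $(1+p)/2$. Under the product of the laws of $X_0$ and $X_{-S}$ it has probability $1/2$. Pinsker's inequality gives $\mathfrak E_S(P^\omega)\ge p^2/2$.

Let $G$ be the uniform mixture of the $P^\omega$, and let $\Lambda$ be uniform white noise. As in (5), $\|G_n-\Lambda_n\|\le n^2/\kappa$. Given $M,U,\omega$, the bits $b_t$ are uniform subject to one parity constraint in each group. A group contained in $T$ must contain 0, so there is at most one such group. Under $G$ its parity is a fair bit, given $M$ and $U$. Hence $G$ agrees with $\Lambda$ on $T$. Lemma A.1, with $\theta=1$, shows that $\mathfrak E_S$ is not detectable.

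*3 implies 2.* Let $(a_t)$ be a finite-valued stationary process, not necessarily ergodic, with invariant $\sigma$-field $\mathcal I$. Let $\Theta$ be finite-valued and $\mathcal I$-measurable. For finite $F\subseteq S$, take $t$ as in 3. Stationarity gives
$$I(\Theta;a_{-S})\ge I(\Theta;a_{-t},a_{-t-F})=I(\Theta;a_0,a_{-F}).$$
Letting $F$ increase to $S$, we obtain $I(\Theta;a_0\mid a_{-S})=0$. Thus $H(a_0\mid a_{-S})\le H(a_0\mid a_{-F},\Theta)$. Now let $\Theta$ run through a refining sequence that generates $\mathcal I$ modulo null sets. This gives
$$H(a_0\mid a_{-S})\le H(a_0\mid a_{-F},\mathcal I).\tag{6}$$

Fix refining finite quantizers $g_i$ of $\mathbb R$ that generate the Borel sets, and put $F_i=S\cap[1,i]$. For a stationary law $Q$ on the alphabet of $g_i$, let $\Psi_n(Q)$ be the expected empirical conditional entropy of $a_t$ given $a_{t-F_i}$, computed over $i<t\le i+n$.

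The function $\Psi_n$ is weakly continuous. Concavity of conditional entropy gives $\Psi_{2n}\ge\Psi_n$. By the ergodic theorem, $\Psi_n(Q)\to H_Q(a_0\mid a_{-F_i},\mathcal I)$. Also, $Q\mapsto H_Q(a_0\mid a_{-S})$ is upper semicontinuous, being an infimum of continuous functions. The sets
$$\{Q:H_Q(a_0\mid a_{-S})-\Psi_{2^l}(Q)<1/i\},\qquad l\ge1,$$
are therefore open and increasing, and by (6) they cover the compact set of stationary laws. Hence we can choose increasing integers $n_i$ with $\Psi_{n_i}(Q)>H_Q(a_0\mid a_{-S})-1/i$ for all $Q$.

Let $X$ be ergodic. Let $\hat I_i$ be the empirical mutual information between $a_t$ and $a_{t-F_i}$ over $i<t\le i+n_i$, where $a_t=g_i(X_t)$. Jensen's inequality and the choice of $n_i$ give
$$\mathbb E\hat I_i\le H(a_0)-H(a_0\mid a_{-S})+1/i\le\mathfrak E_S+1/i.$$
For fixed $i_0\le i$, data processing bounds $\hat I_i$ below by the same statistic formed with $g_{i_0}$ and $F_{i_0}$. That statistic converges in probability to its population value as $i\to\infty$, and these values increase to $\mathfrak E_S$ with $i_0$. Thus $\mathbb P(\hat I_i<x)\to0$ for every $x<\mathfrak E_S$.

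This settles the case $\mathfrak E_S=\infty$. Otherwise it gives $\mathbb E(\mathfrak E_S-\hat I_i)^+\to0$, and the bound on the mean yields $\mathbb E|\hat I_i-\mathfrak E_S|\to0$. For sample size $N$, use the largest $i$ with $i+n_i\le N$. ∎

## Appendix B: Consistency of the rank estimator

**Proof of Theorem 3.1.**

*An exponential bound.* Let the data be i.i.d. with any law $\mu$, and fix an admissible pair $(m,k)$. Given the order statistics, $a_{1:N}$ is uniform on a type class. This class has at least $(N+1)^{-k}e^{N\hat H}$ elements, where $\hat H$ is the empirical entropy of one letter. With $\hat p$ the cyclic empirical transition law,
$$e^{N\hat{\mathfrak E}(m,k)}=e^{N\hat H}\prod_{t=1}^N\hat p(a_{t+m}\mid a_{t:t+m-1}).$$
There are at most $(N+1)^{k^{m+1}}$ tables of counts. For a fixed table, drop the last $m$ factors of the product and sum over all words. The sum is at most $k^m\le N$. Therefore
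$$\mathbb Ee^{N\hat{\mathfrak E}(m,k)}\le(N+1)^{k+k^{m+1}+1}\le(N+1)^{2k^{m+1}}.$$
There are at most $N^2$ admissible pairs, and each has $k^{m+1}\ge4$. It follows that
$$\int e^{N\Gamma_N}\,d\mu^N\le N^{-2}.\tag{7}$$
Markov's inequality now proves the statement about white noise.

*Upper bound.* We may assume $\mathfrak E<\infty$. By (1), the density $p_N=dP_N/d\mu^N$ exists. By (7),
$$P(e^{N\Gamma_N}>p_N)\le\mathbb E_P[e^{N\Gamma_N}/p_N]\le N^{-2}.$$
Hence $\Gamma_N\le N^{-1}\log p_N$ eventually, almost surely. Barron (1985, Theorem 1) shows that, for an ergodic law with densities relative to an i.i.d. law, $N^{-1}\log p_N$ converges almost surely to the divergence rate. That rate is $\mathfrak E$, so $\limsup_N\Gamma_N\le\mathfrak E$.

*Lower bound.* Fix $m$ and rational thresholds $u_1,\dots,u_r$. Put $g(x)=(\mathbf 1\{x\le u_i\})_{i\le r}$. For one threshold $u$, let $n_u=\#\{t:x_t\le u\}$ and $j=\lceil kn_u/N\rceil$. Then $x_t\le u$ implies $a_t\le j$, and
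$$\#\{t:a_t\le j\}\le Nj/k<n_u+N/k.$$
This holds also in the presence of ties. Thus some function of $a_t$, chosen from the data, equals $g(x_t)$ at all but $rN/k$ times. The two empirical laws of $(m+1)$-words differ by at most $(m+1)r/k$.

Mutual information is uniformly continuous on the fixed simplex containing these laws. By data processing and the ergodic theorem,
$$\liminf_N\hat{\mathfrak E}(m,k)\ge\mathfrak E_m(g(X))-\epsilon_k\quad\text{almost surely},$$
where $\epsilon_k\to0$ as $k\to\infty$. For fixed $(m,k)$ the penalty in (3) tends to zero. Let $k\to\infty$, and then take the supremum over the thresholds and over $m$. We obtain $\liminf_N\Gamma_N\ge\mathfrak E$. ∎

## Appendix C: Uniqueness of the complexity measure

**Lemma C.1.** *$\mathfrak E$ satisfies (P1)–(P3).*

*Proof.* The first two operations leave $D(P_n\|\mu^n)$ unchanged. In (P3), both processes have the same product marginal $\mu$, and the delay preserves $\mu^{\mathbb Z}$. A window of length $n$ of either process is a function of a window of length $n+|s|$ of the other. Data processing and (1) give the result. ∎

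A *copy* of $X$ is a process obtained from $X$ by finitely many of the operations in (P1)–(P3). Taking a copy preserves $\mathfrak E$, membership of $\mathcal C$, ergodicity and the Bernoulli property.

Let $\mathbb K=\{0,1\}^{\mathbb N}$, with uniform law $\lambda$, and let $q_j$ keep the first $j$ bits. Every process has a $\mathbb K$-valued copy with marginal $\lambda$. To obtain it, add continuous white noise and use the fact that all non-atomic standard Borel probability spaces are Borel isomorphic (Kechris, 1995, Theorem 17.41).

For $0<c\le\infty$, let $\mathcal A_c$ be the set of stationary laws $R$ on $\mathbb K^{\mathbb Z}$, not necessarily ergodic, such that
$$R_1=\lambda,\qquad R_n\ll\lambda^n\ \text{ for all }n,\qquad\mathfrak E(R)\le c.$$
By (1) and lower semicontinuity of divergence, $\mathcal A_c$ is complete for the metric $\sum_n2^{-n}\|R_n-R'_n\|$. The entropy rate $h_j(R)=\inf_nH(q_jR_n)/n$ is upper semicontinuous in this metric.

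We refine the topology so that every $h_j$ becomes continuous. The resulting space is homeomorphic to the graph of $(h_j)_j$ in $\mathcal A_c\times\mathbb R^{\mathbb N}$. This graph is the intersection of the closed sets $\{y_j\le h_j(R)\}$ and the open sets $\{h_j(R)<y_j+1/i\}$. It is a $G_\delta$ subset of a complete space, so Baire's theorem applies. We use the refined topology from now on. By upper semicontinuity, a neighbourhood base at $Q$ is given by the conditions
$$\|R_n-Q_n\|<\varepsilon,\qquad h_j(R)>h_j(Q)-\varepsilon\quad(j\le j_0).\tag{8}$$

The next lemma is the main construction. It is proved in Appendix D.

**Lemma C.2.** *Let $0<c\le\infty$, $Q\in\mathcal A_c$, $n,j_0\ge1$ and $\varepsilon>0$. There is $c'\in(0,c)$ with the following property. For every ergodic $P$ with $\mathfrak E(P)>c'$, some mixture $R$ of copies of $P$ belongs to $\mathcal A_{\mathfrak E(P)}$ and satisfies (8). If $\mathfrak E(P)<\infty$, then $R$ can be taken to be a single copy.*

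We also use three results of Ornstein theory (Ornstein, 1974; for the first two, see also Shields, 1996, Chapter IV). For processes on the same finite alphabet, $\bar d$ is the least value of $\mathbb P(X_0\ne Y_0)$ over stationary couplings.

- **(O1)** For a finite-valued Bernoulli shift and $\varepsilon>0$, there are $n$ and $\gamma>0$ with the following property. Every ergodic process on the same alphabet whose $n$-dimensional law and entropy rate are within $\gamma$ of those of the Bernoulli shift is within $\varepsilon$ of it in $\bar d$.
- **(O2)** On a fixed finite alphabet, a $\bar d$-limit of Bernoulli shifts is a Bernoulli shift.
- **(O3)** A process generated by an increasing sequence of finite-valued Bernoulli factors is a Bernoulli shift.

**Lemma C.3.** *The Bernoulli shifts are residual in $\mathcal A_c$.*

*Proof.* They are dense: apply Lemma C.2 to a Gaussian AR(1) process with $c'<\mathfrak E<c$.

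A stationary law is ergodic exactly when, for each of the countably many events determined by finitely many bits, the variance of its empirical frequency has infimum zero over the sample size. These variances are continuous. So the ergodic laws form a $G_\delta$ set, which is dense by the previous paragraph.

Fix $i,j$. By (O1), each Bernoulli shift $Q\in\mathcal A_c$ has an open neighbourhood whose ergodic members $R$ satisfy $\bar d(q_jR,q_jQ)<1/i$. The union $O_{ij}$ of these neighbourhoods is open and dense. If an ergodic $R$ lies in every $O_{ij}$, then each $q_jR$ is a Bernoulli shift by (O2). So is $R$, by (O3). ∎

**Lemma C.4.** *Let $P^1,P^2,\dots$ be ergodic, with $c_i=\mathfrak E(P^i)\to c\in(0,\infty]$. Let $f_N:\mathbb K^N\to[0,1]$ be Borel functions whose means tend to zero under every $\mathbb K$-valued copy of every $P^i$. Then $\liminf_N\mathbb E_Rf_N=0$ for a residual set of $R\in\mathcal A_c$.*

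*Proof.* For $s\ge1$, the set $O_s=\{R:\mathbb E_Rf_N<1/s\text{ for some }N\ge s\}$ is open. It suffices to show that it meets every neighbourhood (8).

Take $c'$ from Lemma C.2 with $\varepsilon/2$ in place of $\varepsilon$. Put $\theta=\min(1,c/c_i)$ if $c<\infty$, and $\theta=1$ otherwise. Choose $i$ so large that $c_i>c'$ and $1-\theta<\min(\varepsilon/2,1/s)$. Let $R$ be the mixture of copies of $P^i$ supplied by the lemma, and put
$$R'=\theta R+(1-\theta)\lambda^{\mathbb Z}.$$
Convexity of divergence gives $R'\in\mathcal A_c$. Concavity of entropy gives $h_j(R')\ge h_j(R)$, so $R'$ satisfies (8). By dominated convergence, $\limsup_N\mathbb E_{R'}f_N\le1-\theta<1/s$. Hence $R'\in O_s$. ∎

**Proof of Theorem 3.2.**

*2 implies 1.* Lemma C.1 gives (P1)–(P3). If $\mathfrak E>0$, then $\psi(\hat{\mathfrak E}_N)\to\psi(\mathfrak E)$ almost surely, by Theorem 3.1. If $\mathfrak E=0$, the same theorem and the Borel–Cantelli lemma give $\hat{\mathfrak E}_N=0$ eventually, almost surely. This proves the last assertion of the theorem. The range of $\psi$ is separable, so $\Phi$ is detectable.

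*1 implies that $\Phi$ is a function of $\mathfrak E$.* Let $P,P'\in\mathcal C$ have the same value $c$ of $\mathfrak E$. If $c=0$, both are white noise and have the value $\Phi_0$.

Let $c>0$, and suppose that $d(\Phi(P),\Phi(P'))=2\delta>0$. Let $f_N$ and $f'_N$ be the $\delta$-tests against $P$ and $P'$. Copies have the same value of $\Phi$. Thus Lemma C.4 applies to $f_N$ with $P^i=P$, and to $f'_N$ with $P^i=P'$. By Lemma C.3 and Baire's theorem, some Bernoulli shift $R$ satisfies
$$\liminf_N\mathbb E_Rf_N=\liminf_N\mathbb E_Rf'_N=0.$$
Since $R\in\mathcal C$, (4) shows that $\Phi(R)$ is at distance less than $\delta$ from both $\Phi(P)$ and $\Phi(P')$. This is impossible.

So $\Phi=\psi\circ\mathfrak E$. Every level occurs in $\mathcal C$: Gaussian AR(1) processes give the finite levels, and $(W_t,W_{t-1})$ with continuous white noise $W$ gives $\infty$.

*Continuity of $\psi$.* Suppose that $c_i\to c\in(0,\infty]$ and $d(\psi(c_i),\psi(c))\ge\delta>0$ for all $i$. Take $P^i,P\in\mathcal C$ at the levels $c_i,c$. Let $f_N$ be the $\delta$-test against $P$.

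By (4), Lemma C.4 applies to $1-f_N$ with the sequence $(P^i)$. By Theorem 3.1, it also applies to $|e^{-\hat{\mathfrak E}_N}-e^{-c}|$ with the constant sequence $P$. Choose a Bernoulli shift $R$ in both residual sets. The second set and Theorem 3.1 give $\mathfrak E(R)=c$, so $\Phi(R)=\Phi(P)$ and $\mathbb E_Rf_N\to0$. The first set gives $\limsup_N\mathbb E_Rf_N=1$, a contradiction. ∎

## Appendix D: Lemmas for recoding and delays

A *shear* of binary channels $y^1,\dots,y^r$ replaces $y^i_t$ by $y^i_t+g_t$ for one index $i$ and all $t$. Here $g_t$ is a fixed Boolean function of finitely many bits $y^l_{t+s}$ with $l\ne i$. We write this as $y^i\mathrel{+}=g$. The next lemma shows that our three operations can carry out any sequence of shears, provided that the part of the output to be revealed has a uniform marginal.

**Lemma D.1.** *Let $Y=(Y^0,Y^1,\dots,Y^r)$ have uniform marginal, with $Y^0$ taking values in $\mathbb K$ and the other channels binary. Apply finitely many shears to $Y^1,\dots,Y^r$, and let $Z$ consist of the first $k$ resulting channels. Suppose that $Z_0$ is uniform. Then, for every $n\ge1$, $Y$ has a copy $(Z,V)$ in which $V$ is $\mathbb K$-valued and $V_{1:n}$ is uniform and independent of $Z$.*

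*Proof.* *Step 1: reduction to gates.* Every Boolean function is a polynomial modulo 2, so we may assume that each shear adds a monomial. Call a shear a *gate* if its monomial has degree at most two and its factors come from different channels.

Write any other monomial as $fb$, where $b$ is a single bit. Add a channel $e$ of independent fair bits. The four shears
$$y^i\mathrel{+}=eb,\qquad e\mathrel{+}=f,\qquad y^i\mathrel{+}=eb,\qquad e\mathrel{+}=f$$
add $fb$ to $y^i$ and restore $e$. By induction on the degree, we may assume that all the shears are gates, after including finitely many such channels in $Y$.

*Step 2: masking.* Add independent uniform white noises $K^0,\dots,K^r$, and recode each pair $(Y^i,K^i)$ as $(C^i,K^i)$ with $C^i=Y^i+K^i$. We shall maintain the following property.

$(*)$ Given $Y$, every finite collection of the variables $C^i_t,K^i_t$ that contains no pair $\{C^i_t,K^i_t\}$ is jointly uniform.

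A *layout* is a process
$$\big((C^i_{t+\sigma_i},K^i_{t+\sigma'_i})_{i=0}^r\big)_t,\qquad\sigma_i\ne\sigma'_i\text{ for all }i.$$
By $(*)$, each layout has uniform marginal, so its channels are independent at each time. Any two layouts are joined by a chain of layouts in which one offset changes at each step. Each step is a delay permitted by (P3). The initial process $(C,K)$ also has uniform marginal, because $Y_0$ is uniform. We may therefore enter a layout by delaying all the $K^i$ together.

*Step 3: executing a gate.* Let $\tilde Y^l=C^l+K^l$ be the current channels, which are functions of $Y$. Consider the gate $\tilde Y^i_t\mathrel{+}=\tilde Y^a_{t+s}\tilde Y^b_{t+s'}$. Expand
$$(C^a_{t+s}+K^a_{t+s})(C^b_{t+s'}+K^b_{t+s'})$$
and add its four terms to $C^i_t$ one at a time. Since $i,a,b$ are distinct, each term has a layout that places its two factors at the same time as $C^i_t$. In that layout the addition is a one-to-one recoding of the values. Gates of lower degree are treated in the same way.

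Property $(*)$ holds after every addition. Indeed, $C^i$ is then $K^i$ plus a function of $Y$ and the $K^l$ with $l\ne i$. Given these, the selected variables of index $i$ are uniform. The remaining selected variables are determined by the same conditioning variables, and are uniform given $Y$. After the last addition, $C^i+K^i$ is again a function of $Y$.

*Step 4: revealing $Z$.* After all the gates, pass to the layout with $\sigma_i=0$ and $\sigma'_i=n$ for all $i$. Put
$$V_t=\big((K^i_t)_{1\le i\le k},\ (C^i_t,K^i_{t+n})_{i=0\text{ or }i>k}\big).$$
By $(*)$, $V_{1:n}$ is uniform given $Y$. It is therefore independent of $Z$, and $(Z_0,V_0)$ is uniform.

Move $K^1,\dots,K^k$ together back to offset zero. The value of the new process at time 0 is the image of $(Z_0,V_0)$ under a bijection that preserves the uniform law. Hence (P3) permits this delay. Adding $K^i$ to $C^i$ for $1\le i\le k$ now gives $(Z,V)$. Finally, list the bits of $V_t$ as one element of $\mathbb K$. ∎

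**Proof of Lemma C.2.**

*Step 1: a finite target.* Choose $\eta\in(0,1)$ with
$$5\eta<\varepsilon,\qquad(1-\eta)^2(h_j(Q)-2\eta)>h_j(Q)-\varepsilon\quad(j\le j_0).$$
Since $Q_n\ll\lambda^n$, martingale convergence gives $k\ge j_0$ such that $Q_n$ is within $\eta$ of the law obtained by redrawing uniformly all bits after the first $k$ in each coordinate. Put $A=\{0,1\}^k$, choose $\ell>n/\eta$, and let $\nu=q_kQ_\ell$.

For a law $\tau$ on $A^\ell$, write $D(\tau)=\ell\log|A|-H(\tau)$. By (1) and data processing, $D(\nu)\le\ell c$. The laws on $A^\ell$ whose one-letter marginals are all uniform form a rational polytope containing $\nu$. Move $\nu$ slightly towards the uniform law, and take a nearby rational point $\tau$ of this polytope. We can arrange that
$$\|\tau-\nu\|<\eta,\qquad D(\tau)<\ell c,\qquad H(q_j\tau)>\ell h_j(Q)-\eta\quad(j\le j_0).$$
Fix $c'$ with $D(\tau)/\ell<c'<c$.

*Step 2: a permutation of words.* Let $X$ have an ergodic law $P$ with $\mathfrak E(P)>c'$. Passing to a copy, assume that it is $\mathbb K$-valued with marginal $\lambda$. Divergence is the supremum of its values on the quantizations, so (1) gives $\mathfrak E(P)=\sup_p(p\log2-h_p(P))$. Choose $p$ with $h_p(P)<p\log2-c'$. Put $\Xi=\{0,1\}^p$ and $\xi_t=q_pX_t$. By the Shannon–McMillan theorem, for all large $L$ there is $\mathcal T\subseteq\Xi^L$ with
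$$\mathbb P(\xi_{1:L}\in\mathcal T)>1-\eta,\qquad|\mathcal T|\le|\Xi|^Le^{-Lc'}.$$

Take $L=b\ell$ with $b\tau$ integer-valued. Let $B\subseteq A^L$ be the set of words whose $b$ consecutive pieces of length $\ell$ have empirical law $\tau$. Its image $q_jB$ is the corresponding type class of $q_j\tau$. Permuting the pieces shows that all fibres of $q_j:B\to q_jB$ have the same size. Counting types gives
$$|B|=|A|^Le^{-bD(\tau)+o(b)},\qquad\log|q_jB|=bH(q_j\tau)+o(b).$$
We can therefore fix $b$ so large that
$$2|\mathcal T||A|^L/|B|\le|\Xi|^L,\qquad\log(|q_jB|/2)\ge L(h_j(Q)-2\eta)\quad(j\le j_0).\tag{9}$$

Choose $g:A^L\to B$ with all fibres of size at most $2|A|^L/|B|$. By (9), for each $z\in B$ the set $\mathcal T\times g^{-1}(z)$ injects into $\Xi^L\times\{z\}$. These injections extend to a permutation $\pi_1$ of $\Xi^L\times A^L$. The second component of $\pi_1(\xi,w)$ is $g(w)$ whenever $\xi\in\mathcal T$.

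Call a word in $A^L$ *balanced* if all letters occur equally often. Every word in $B$ is balanced. Define a map $\pi$ on $\Xi^L\times A^L\times A^L$ as follows. Apply $\pi_1$ to the first two words. If the new second word is not balanced, add the first letter of the third word to each of its letters. Adding a constant preserves the property of being unbalanced, so $\pi$ is a permutation.

*Step 3: a stationary code.* Add independent uniform white noises $W,W'$ with values in $A$. Add also $v$ channels of fair bits, and mark a time when all $v$ bits vanish. This has probability $\alpha=2^{-v}$.

Call $[t,t+L)$ a *block* if, for some $0\le i<i_0$, the time $t-iL$ is marked and no time in $(t-iL,t+L)$ is marked. Two overlapping blocks would follow the same mark and have starting points congruent modulo $L$, so distinct blocks are disjoint. A block starts at a given time with probability
$$\rho=\sum_{i<i_0}\alpha(1-\alpha)^{(i+1)L-1}.$$
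Take $v$ large, and then $i_0$ large, so that $L\rho>1-\eta$. Apply $\pi$ to $(\xi,W,W')$ on every block, and change nothing outside the blocks. Let $Z$ be what $W$ becomes.

This code is a composition of shears. Indeed, $\pi$ permutes a binary cube, and the transpositions along the edges of a cube generate its symmetric group. Such a transposition flips one bit, say that of channel $y^i$ at position $o$ of the block, exactly when the other bits show a given pattern. Let $\chi_t$ indicate that $t$ is at position $o$ of a block. Let $\zeta_t$ indicate that, in addition, this block shows the pattern. With one more channel $e$ of fair bits, the shears
$$y^i\mathrel{+}=\chi e,\qquad e\mathrel{+}=\zeta,\qquad y^i\mathrel{+}=\chi e,\qquad e\mathrel{+}=\zeta$$
perform the transposition on every block and restore $e$, because none of them changes $\chi$ or $\zeta$.

*Step 4: the marginal of $Z$ is exactly uniform.* Outside the blocks, $Z_0=W_0$. Given that time 0 lies in a block, its position is uniform and independent of the contents of the block. The conditional law of $Z_0$ is thus the expected letter frequency of the output word. A balanced word has uniform frequencies. An unbalanced word has been shifted by an independent uniform letter, so its expected frequencies are uniform too.

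Apply Lemma D.1, with $Y^0$ the bits of $X$ after the first $p$. It gives a copy $(Z,V)$ of $X$. Regard this copy as $\mathbb K$-valued, with $Z$ as its first $k$ bits, and call its law $R$.

*Step 5: verification of (8).* Call a block *good* if its original $\xi$-word lies in $\mathcal T$. With probability at least $1-3\eta$, the times $1,\dots,n$ lie in a single length-$\ell$ piece of a good block. Condition on this event and on the position of time 1 within its piece. The index of the piece is then uniform and independent of the output word, which lies in $B$. The piece therefore has law $\tau$. It follows that the law of $Z_{1:n}$ is within $4\eta$ of $q_kQ_n$. Since $V_{1:n}$ is uniform and independent of $Z$,
$$\|R_n-Q_n\|\le5\eta<\varepsilon.$$

Given $X$ and the marks, the outputs on good blocks are independent, and each is the image under $g$ of a uniform word. After applying $q_j$, each has point masses at most $2/|q_jB|$, and hence entropy at least $\log(|q_jB|/2)$. Good blocks start at a mean rate of at least $\rho(1-\eta)$. By (9) and non-negativity of entropy,
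$$h_j(R)\ge(1-\eta)^2(h_j(Q)-2\eta)>h_j(Q)-\varepsilon\qquad(j\le j_0).$$

*Step 6: absolute continuity.* If $\mathfrak E(P)<\infty$, then $\mathfrak E(R)=\mathfrak E(P)$ and (1) give $R_N\ll\lambda^N$ for all $N$. The proof is complete in this case.

Let $\mathfrak E(P)=\infty$. Define a random map $\beta:\mathbb K\to\mathbb K$ by letting the $i$th bit of $\beta(u)$ be $\omega_i(q_iu)$, where all the $\omega_i(w)$, $w\in\{0,1\}^i$, are independent fair bits. For distinct $u_1,\dots,u_N$, the prefixes $q_iu_t$ are distinct for all large $i$. All but finitely many bits of $(\beta(u_1),\dots,\beta(u_N))$ are then jointly uniform and independent of the rest. So this vector has a law absolutely continuous with respect to $\lambda^N$.

Let $U$ be independent uniform white noise on $\mathbb K$. For each fixed $\beta$, the process
$$\big(Z_t,\ V_t+\beta(U_t),\ U_t\big)_t$$
is a copy of $X$. We again regard it as $\mathbb K$-valued with $Z$ first. On the times $1,\dots,n$, its last two components are uniform and independent of $Z$. Hence the mixture over $\beta$ has marginal $\lambda$, and has the same $n$-dimensional law and the same $h_1,\dots,h_k$ as $R$. It therefore satisfies (8).

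On any finite window, the law of $(Z,U)$ is absolutely continuous, because $Z$ is finite-valued and $U$ is uniform. The $U_t$ are almost surely distinct. Given $(Z,V,U)$, the middle components thus have an absolutely continuous law under the mixture. The mixture belongs to $\mathcal A_\infty$, as required. ∎
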